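# The Sample Sizes Needed by Two Proximity Catch Digraph Families in Testing Monotone Segregation and Association

Claude

*Autonomous unpublished manuscript*

## Abstract

We study tests of complete spatial randomness based on the relative density of proportional-edge and central similarity proximity catch digraphs (PCDs) in a simplex of dimension $d\ge2$. The alternatives are all densities that are monotone in a barycentric order running from the vertices to the centroid. For each such density we determine, up to constants depending only on $d$ and the error level, the sample size that each family needs when its critical value and its expansion parameter (at least one) are chosen optimally. For bounded densities, central similarity parameters below one change only the constants. The two sample sizes satisfy $n_{CS}\lesssim n_{PE}^{2-1/d}$ and $n_{PE}\lesssim n_{CS}^2$, and both exponents are attained. For the standard planar segregation model, the smallest detectable exclusion distance has order $n^{-1/2}$ for proportional-edge PCDs and $n^{-1/3}$ for central similarity PCDs, and one proportional-edge test is asymptotically uniformly most powerful. For the standard association model, both families need the square of the optimal sample size. Finally, we show that the minimax squared Hellinger separation for the whole monotone class has order $(\log n)^{d/2}/n$, and we give a test that attains it.

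## 1 Introduction

Proximity catch digraphs describe the position of one class of points, $\mathcal X$, relative to another, $\mathcal Y$. Each $\mathcal X$ point receives a region that tends to grow with its distance from $\mathcal Y$, and sends an arc to every $\mathcal X$ point in that region. The construction goes back to the class cover catch digraphs of Priebe et al. (2001). Ceyhan et al. (2006) and Ceyhan et al. (2007) used the relative densities of the proportional-edge and central similarity families to test complete spatial randomness (CSR) against segregation and association.

Ceyhan (2010) extended the second family to expansion parameters above one and asked which family, with which parameter, should be used. That comparison used simulations and Pitman efficiency, with one parametric model of segregation and one of association. It left three matters unresolved.

- The two criteria can disagree. Under segregation, the simulations favor central similarity, while Pitman efficiency mostly favors proportional-edge regions.
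- Under segregation, both Pitman efficiencies are unbounded in the expansion parameter. Fixed-parameter asymptotics therefore cannot show what either family can achieve.
- The relative density was expected to rise under segregation and fall under association, however these are modeled. No proof was given beyond the two parametric models.

In this article we address all three for a nonparametric class of monotone patterns. The class contains both parametric models, every monotone function of the distance to the nearest vertex of a regular simplex, and every Schur-concave or Schur-convex density.

The main result, Theorem 5.1, gives the order of the sample size needed by each optimally tuned family against each pattern in the class. It covers expansion parameters of at least one, and all central similarity parameters when the density is bounded. The proportional-edge family responds to the law of the distance to the nearest vertex, and the central similarity family to the law of the distance to the boundary. Their sample sizes can differ by a power, in either direction. On the way we prove the expected sign of the change in relative density, for proportional-edge parameters $r\ge2$ and for all central similarity parameters above a threshold depending only on $d$.

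Both families can be far from the Neyman–Pearson bound. Theorem 6.1 shows that this loss is avoidable: the cost of not knowing the monotone pattern is exactly a factor of order $(\log n)^{d/2}$. The closest result we know is the $\sqrt{\log}$ factor for the univariate monotone cone in Gaussian noise (Wei et al., 2019). Uniformity testing against multivariate monotone distributions was studied in total variation distance by Rubinfeld and Servedio (2009) and Adamaszek et al. (2010).

Section 2 describes the two families, and Section 3 the alternatives. We study the arc probability in Section 4. Section 5 contains the sample size theorem, the comparison of the families, and the case of several Delaunay cells. The adaptive test is in Section 6, and Section 7 is a discussion. The longer proofs are in the Appendices.

## 2 The Proximity Maps in Barycentric Coordinates

Fix $d\ge2$ and an error level $\alpha\in(0,1/2)$, and put $k=d+1$. We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. Unless stated otherwise, the positive constants $c,C$ depend only on $d$ and $\alpha$.

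Both families are affine invariant, so we identify a Delaunay cell of $\mathcal Y$ with
$$\Delta=\{x\in[0,1]^k:x_1+\dots+x_k=1\}.$$
Integrals and volumes $|\cdot|$ refer to the uniform probability measure on $\Delta$. Thus CSR is the density $1$. Let $x_{(1)}\ge\dots\ge x_{(k)}$ be the sorted coordinates, let $v(x)$ be the index of the largest one, and put
$$u(x)=1-x_{(1)},\qquad t(x)=k\,x_{(k)}.$$
These are affine measures of the distance to the nearest vertex and to the boundary.

The proportional-edge and central similarity regions are
$$N_{PE}(x,r)=\{z\in\Delta:1-z_{v(x)}\le r\,u(x)\},\qquad r\ge1,$$
$$N_{CS}(x,\tau)=\{z\in\Delta:z_i\ge x_i-\tau x_{(k)}\text{ for all }i\},\qquad \tau>0.$$
For $d=2$ these are the regions of Ceyhan (2010). Their volumes are
$$|N_{PE}(x,r)|=\min(ru(x),1)^d,\qquad |N_{CS}(x,\tau)|=L(x)^d,\quad L(x)=\sum_i\min(x_i,\tau x_{(k)}).\tag{1}$$

We write $F\in\{PE,CS\}$ for the family and $\theta$ for its expansion parameter. Let $X_1,\dots,X_n$ be iid with density $f$. The PCD has an arc from $X_i$ to $X_j$, $j\neq i$, if $X_j\in N_F(X_i,\theta)$. Its *relative density* $\rho$ is the number of arcs divided by $n(n-1)$.

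It is convenient to count missing arcs. Put
$$K(x,z)=\mathbf I(z\notin N_F(x,\theta)),\qquad G(x)=\int K(x,z)\,dz,\qquad G^*(z)=\int K(x,z)\,dx,$$
and $q(f)=\iint K(x,z)f(x)f(z)\,dx\,dz$. The *arc probability* is $\mu_\theta(f)=\mathbf E_f\rho=1-q(f)$.

## 3 Alternative Patterns: Monotone Segregation and Association

For $j=1,\dots,d$ let $S_j(x)=\sum_i\min(x_i,x_{(j+1)})$. Let $b_j$ be the barycenter of the first $j$ vertices, so that $b_k$ is the centroid. A point with sorted coordinates satisfies
$$x=b_1+\sum_{j=1}^dS_j(x)\,(b_{j+1}-b_j).\tag{2}$$
This is an affine bijection between the sorted points and $\{1\ge S_1\ge\dots\ge S_d\ge0\}$. The vector $S$ is $0$ at the vertices and $(1,\dots,1)$ at the centroid.

**Definition 3.1.** A function $\varphi$ on $\Delta$ is *increasing* if $S(x)\le S(x')$ coordinatewise implies $\varphi(x)\le\varphi(x')$. It is *decreasing* if $-\varphi$ is increasing. An increasing density is a *segregation pattern*, and a decreasing density is an *association pattern*. Both are called *monotone patterns*.

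Such functions are symmetric in the coordinates. The following functions are increasing.

- The functions $t=S_d$ and $u=\sum_jS_j/(j(j+1))$.
- The Euclidean distance to the nearest vertex of a regular simplex. The steps in (2) are orthogonal, so the square of this distance is proportional to $\sum_jS_j^2/(j(j+1))$.
- Every Schur-concave function, and hence every symmetric quasi-concave function. Indeed, the partial sums of the coordinates of $b_{j+1}-b_j$ are nonpositive, so $S(x)\le S(x')$ implies that $x$ majorizes $x'$.

The parametric alternatives of Ceyhan (2010) are uniform on sets $\{u>a\}$ or $\{u\le a\}$, so they are monotone patterns.

We use three properties of the uniform distribution.

**(P1)** By (2), $S$ is distributed as the decreasing order statistics of $d$ uniform variables. With $S_0=1$, the variables $V_j=(S_j/S_{j-1})^{d+1-j}$ are therefore independent and uniform. An increasing function is nondecreasing in each $V_j$. By the inequality of Harris (1960), two increasing functions, one bounded and one integrable, have nonnegative covariance.

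**(P2)** Write $x=(1-t)w+t\,b_k$ with $t=t(x)$ and $w\in\partial\Delta$. Then $w$ is independent of $t$, and $P(t\le s)=1-(1-s)^d$. Each $S_j(x)=(1-t)S_j(w)+t$ is nondecreasing in $t$ and in $S_j(w)$. The first $d-1$ coordinates of $S(w)$ are again uniform order statistics, so Harris' inequality also holds for $w$.

**(P3)** On $\{u<1/2\}$, the value of $u$ is independent of the ray from the nearest vertex through $x$, and $S$ is proportional to $u$ along that ray. Also $P(u\le s)=ks^d$ for $s\le1/2$.

For $s>0$ and any density $f$, define
$$R_{PE}(s)=\{u\le s\},\qquad R_{CS}(s)=\{t\le s\},\qquad p_F(s)=|R_F(s)|,\qquad e_F(s)=\int_{R_F(s)}|f-1|.$$
We drop the subscript $F$ when the family is clear. For $s\le 1$ we have $p_{PE}(s)\asymp s^d$ and $p_{CS}(s)\asymp s$. In both families,
$$K(x,z)=1\quad\Longrightarrow\quad x\in R(k/\theta).\tag{3}$$
Let $\delta=\frac12\int|f-1|$ and $h^2=\int(\sqrt f-1)^2$ be the total variation and squared Hellinger distances from CSR.

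For a monotone pattern, put $\sigma=1$ under segregation and $\sigma=-1$ under association. Then $g=\sigma(f-1)$ is increasing with mean zero. Let
$$D(s)=-\int_{R(s)}g.$$
This is the deficit of mass in $R(s)$ under segregation, and the excess under association.

**Lemma 3.2.** *For every monotone pattern and either family:*

*(i) $D(s)\ge0$ and $\int_{R(s)}g^+\le\delta\,p(s)$ for all $s>0$;*

*(ii) $D(s)/p(s)$ is nonincreasing on $(0,1/2]$;*

*(iii) $\delta\,p(s)\lesssim D(s)\asymp e(s)\asymp e(ks)$ for $0<s\le1/2$.*

See Appendix 1 for the proof.

## 4 The Arc Probability under the Alternatives

**Theorem 4.1. (Sign and Size of the Change in Arc Probability)** *Let $\theta_0=2$ for the proportional-edge family. For the central similarity family, let $\theta_0\ge2$ be a sufficiently large constant depending only on $d$. Then for every $\theta\ge\theta_0$ and every monotone pattern $f$,*
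$$\sigma\,\bigl(\mu_\theta(f)-\mu_\theta(1)\bigr)\asymp e_F(1/\theta).$$
*In particular, for these $\theta$, every segregation pattern other than CSR strictly raises the arc probability, and every association pattern other than CSR strictly lowers it.*

**Proof:** By (3), $|q(f)-q(1)|\le e(k/\theta)+\delta\,p(k/\theta)$. The upper bound follows from Lemma 3.2(iii). It remains to prove
$$\sigma\,(q(1)-q(f))\gtrsim D(1/\theta).\tag{4}$$

Consider the proportional-edge family with $r\ge2$. Let $X,Z$ be independent with density $f$, and put $B=1-Z_1$. By the symmetry of $f$,
$$q(f)=P(u(X)<B/r)=\mathbf E_f\bigl[k(B/r)^d-\sigma D(B/r)\bigr].$$
Hence
$$\sigma\,(q(1)-q(f))=-r^{-d}\int g(z)\sum_i(1-z_i)^d\,dz+\mathbf E_fD(B/r).$$
The sum is symmetric and convex, hence decreasing, so the first term is nonnegative by (P1). Lemma 3.2(ii) gives $D(B/r)\ge B^dD(1/r)$, and Jensen's inequality gives $\mathbf E_fB^d\ge(d/k)^d$. This proves (4). The central similarity case is in Appendix 2. $\blacksquare$

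For Schur-concave segregation, no restriction on $\tau$ is needed.

**Theorem 4.2.** *For the central similarity family, every $\tau>0$ and every Schur-concave density $f$ satisfy $\mu_\tau(f)-\mu_\tau(1)\ge c(d,\tau)\,\delta$, where $c(d,\tau)>0$.*

The proof is at the end of Appendix 2.

## 5 Sample Size Analysis

### 5.1 The One Simplex Case

A *relative density test* rejects for large values of $\rho$, or for small values, and may randomize at its critical value. We say that a test *detects* $f$ if its size under CSR is at most $\alpha$ and its power against $f$ is at least $1-\alpha$.

For $f\ne1$, let $n_F(f)$ be the least $n\ge2$ at which some relative density test from family $F$, with some $\theta\ge1$, detects $f$. The parameter and the critical value may depend on $f$ and $n$. Define
$$I_F(f)=\sup_{s>0}\ \frac{e_F(s)^2}{p_F(s)+e_F(s)}.\tag{5}$$
This resembles a population version of the higher criticism statistic (Donoho and Jin, 2004). Taking $s=1$ gives $I_F(f)\ge\delta^2$, and clearly $I_F(f)\le2$.

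**Theorem 5.1. (Sample Size of the Optimally Tuned Tests)** *For either family and every monotone pattern $f\ne1$,*
$$n_F(f)\asymp\frac1{I_F(f)}.$$
*More precisely:*

*(i) If $s$ attains at least half the supremum in (5), then a test with $\theta=\max(1/s,\theta_0)$ detects $f$ for all $n\ge C/I_F(f)$.*

*(ii) The lower bound $n_F(f)\gtrsim1/I_F(f)$ holds for every density $f\ne1$, monotone or not.*

*(iii) If $f\le\beta$, the lower bound for the central similarity family remains true when all $\tau>0$ are allowed, with a constant that also depends on $\beta$.*

The lower bound requires more than a comparison of means and variances, because $\rho$ need not be approximately normal when $\theta$ varies with $n$. We use the following lemma, proved in Appendix 3.

**Lemma 5.2.** *Consider a sequence of densities $f$, sample sizes $n$ and parameters $\theta$ satisfying one of these conditions:*

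*(a) $\theta\ge1$ and $nI_F(f)\to0$;*

*(b) $F=CS$, $\theta>0$, the densities are uniformly bounded, and $nI_{CS}(f)\to0$;*

*(c) $\theta$ is fixed and $n\delta^2\to0$.*

*Then $\sup_a|P_f(\rho\le a)-P_1(\rho\le a)|\to0$.*

**Proof of Theorem 5.1:** Let $s$ and $\theta$ be as in (i). The ratio in (5) at $1/\theta$ is at least $cI_F(f)$. This is clear if $s\le1/\theta_0$. Otherwise the ratio at $s$ is at most $C\delta^2$, while the ratio at $1/\theta_0$ is at least $c\delta^2$ by Lemma 3.2(iii).

Put $a=|q(f)-q(1)|$. Theorem 4.1 gives $a\gtrsim e(1/\theta)$, and (3) gives $q(1)\lesssim p(1/\theta)$. Therefore
$$\frac{a^2}{q(1)+q(f)}\ge\frac{a^2}{2q(1)+a}\gtrsim I_F(f).$$
The statistic $1-\rho$ is a $U$-statistic of order two whose kernel takes values in $[0,1]$ and has mean $q(f)$. Its variance is thus at most $2q(f)/n$. Place the critical value midway between the two means. By Chebyshev's inequality, both error probabilities are at most $8(q(1)+q(f))/(na^2)$. This proves (i).

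If (ii) or (iii) failed, there would be a sequence of detecting tests with $nI_F(f)\to0$. The supremum in Lemma 5.2 would be at least $1-2\alpha$ along that sequence, which is a contradiction. $\blacksquare$

**Corollary 5.3. (Fixed Expansion Parameter)** *For any fixed $\theta$, detecting a density $f$ by relative density requires $n\ge c(\theta)\,\delta^{-2}$. If $\theta\ge\theta_0$ and $f$ is monotone, then $n\ge C(\theta)\,\delta^{-2}$ suffices.*

**Proof:** Use Lemma 5.2(c) for the first claim. For the second, repeat the Chebyshev argument with $a\gtrsim\delta\,p(1/\theta)$. $\blacksquare$

**Remark 5.4.** By Lemma 3.2(iii), for monotone patterns we may restrict (5) to $s\le1/2$ and replace $e$ by $D$, at the cost of a constant. So the order of $n_{PE}(f)$ depends only on the law of $u(X)$, and the order of $n_{CS}(f)$ only on the law of $t(X)$. $\square$

### 5.2 Comparison of the Two PCD Families

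Let $n_*(f)$ be the least $n\ge2$ at which any test detects $f$. It is classical that $n_*(f)\asymp h^{-2}$.

**Theorem 5.5. (Sharp Comparison)** *For every monotone pattern $f\neq1$ and either family $F$,*
$$n_*\le n_F\lesssim n_*^2,\qquad n_{CS}\lesssim n_{PE}^{\,2-1/d},\qquad n_{PE}\lesssim n_{CS}^{\,2}.$$
*None of the exponents can be improved. If $f$ is uniform outside an excluded set $Z$, the sample sizes have the following orders as $\varepsilon\to0$.*

| Excluded set $Z$ | Pattern | $n_*$ | $n_{PE}$ | $n_{CS}$ |
|---|---|---|---|---|
| $\{u\le\varepsilon\}$ | segregation | $\varepsilon^{-d}$ | $\varepsilon^{-d}$ | $\varepsilon^{-(2d-1)}$ |
| $\{t\le\varepsilon\}$ | segregation | $\varepsilon^{-1}$ | $\varepsilon^{-2}$ | $\varepsilon^{-1}$ |
| $\{u\le\varepsilon,\ t\le\varepsilon^d\}$ | segregation | $\varepsilon^{-(2d-1)}$ | $\varepsilon^{-(3d-2)}$ | $\varepsilon^{-(3d-2)}$ |
| $\{u>d/k-\varepsilon\}$ | association | $\varepsilon^{-d}$ | $\varepsilon^{-2d}$ | $\varepsilon^{-2d}$ |

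*The last column is unchanged if all $\tau>0$ are allowed.*

**Proof:** Since $I_F\ge\delta^2\ge h^4/4$, we have $n_F\lesssim n_*^2$. As $n_*\le n_{CS}$, this also gives $n_{PE}\lesssim n_{CS}^2$.

For the remaining inequality, fix $s\le1$ and put $a=e_{PE}(s)$ and $J=a^2/(p_{PE}(s)+a)$. Then $a\ge J$ and $s\lesssim(a^2/J)^{1/d}$. Since $t\le2u$, we have $e_{CS}(2s)\ge a$. Hence
$$I_{CS}\gtrsim\min(a,\,a^2/s)\gtrsim\min(J,\,a^{2-2/d}J^{1/d})\gtrsim J^{2-1/d}.$$
Take the supremum over $s$ and apply Theorem 5.1.

For the table, $h^2\asymp\delta=|Z|$ and $e(s)\asymp|Z\cap R(s)|+|Z|\,p(s)$. It follows that
$$I_F\asymp\sup_s\frac{|Z\cap R_F(s)|^2}{p_F(s)}.$$
The first three rows follow from
$$|\{u\le a,\ t\le b\}|\asymp a^{d-1}\min(a,b),\qquad 0<a,b\le1.\tag{6}$$
In the last row, $Z$ is a small simplex around the centroid with $|Z|\asymp\varepsilon^d$. It misses both sets $R_F(1/2)$, so $I_F\asymp|Z|^2$. The first two rows show that the comparisons between the families are sharp, and the last row shows that $n_F\lesssim n_*^2$ is sharp. $\blacksquare$

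For $d=2$, the first and last rows are the segregation and association models of Ceyhan (2010), up to a rescaling of $\varepsilon$. Under that segregation model, the smallest detectable $\varepsilon$ has order $n^{-1/2}$ for the proportional-edge family and $n^{-1/3}$ for the central similarity family. No fixed parameter does better than order $n^{-1/4}$. Under the association model, both families have order $n^{-1/4}$, although $n^{-1/2}$ is attainable by other tests.

In the first row, the proportional-edge family is optimal even in the constant.

**Theorem 5.6. (An Asymptotically Uniformly Most Powerful Test)** *Let $r_n=\bigl(k/(1-\alpha^{1/n})\bigr)^{1/d}$, and suppose $r_n\ge2$. Reject CSR if the proportional-edge PCD with parameter $r_n$ is complete. This test has size at most $\alpha+n^{-1}\log(1/\alpha)$. For every $0<\varepsilon<d/k$, its power against the uniform density on $\{u>\varepsilon\}$ is at least that of every level $\alpha$ test.*

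**Proof:** Put $p=|\{u<1/r_n\}|=1-\alpha^{1/n}\le n^{-1}\log(1/\alpha)$. Let $\Omega$ be the event that no sample point has $u<1/r_n$. It has null probability $\alpha$, and it implies completeness.

Under the alternative, $\Omega$ has probability $\min(1,\alpha(1-\delta)^{-n})$. This bounds the power of every level $\alpha$ test, because the likelihood ratio is at most $(1-\delta)^{-n}$.

By (1), the null probability of a complete digraph outside $\Omega$ is at most
$$n\int_{\{u<1/r_n\}}(r_nu)^{d(n-1)}=p.\qquad\blacksquare$$

In the plane with $\alpha=0.05$, the rule is $r_n\approx\sqrt n$.

### 5.3 The Multiple Simplex Case

Let $\mathcal Y_m$ be a set of $m\ge k$ points in general position, and let the $X_i$ be iid with a density on its convex hull. Replace each $X_i$ by its barycentric coordinates in its own Delaunay cell, listed in an independent random order. This *pooled sample* is iid on $\Delta$, and it is uniform under CSR.

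If the conditional densities in the cells are all segregation patterns, or all association patterns, then so is their mixture, which is the pooled density. Every result in this article therefore applies to the pooled sample. The constants do not depend on $\mathcal Y_m$, and no relation between $n$ and $m$ is required.

**Remark 5.7. Euclidean Exclusion Zones:** Fix $\mathcal Y_m$, and let $X$ be uniform on the part of the convex hull at Euclidean distance more than $\varepsilon$ from $\mathcal Y_m$. In this remark constants may depend on $\mathcal Y_m$. For small $\varepsilon$, the pooled density vanishes on $\{u\le c\varepsilon\}$ and equals its maximum, $1+O(\varepsilon^d)$, outside $\{u\le C\varepsilon\}$. The completeness test with $r=1/(c\varepsilon)$ gives $n_{PE}\asymp n_*\asymp\varepsilon^{-d}$. On the other hand, (6) and Theorem 5.1(ii) give $n_{CS}\gtrsim\varepsilon^{-(2d-1)}$. So the gap in the first row of the table persists for cells of any shape. $\square$

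## 6 An Adaptive Test for All Monotone Patterns

The last two rows of the table show that even the better family can lose a power of $n_*$. The benchmark $n_*(f)$ uses knowledge of $f$, so one may ask how much loss is unavoidable for a single test.

Let $J=\lceil\log_2n\rceil$, and cut $[0,1]$ at $2^{-j}$ and $1-2^{-j}$ for $1\le j\le J$. In the coordinates $V_1,\dots,V_d$ of (P1), the products of these intervals partition $\Delta$ into $N=(2J)^d$ boxes $B$. Define
$$W_n=\sum_B\ \sum_{i\ne j}\frac{\bigl(\mathbf I(X_i\in B)-|B|\bigr)\bigl(\mathbf I(X_j\in B)-|B|\bigr)}{n|B|+N^{-1/2}}.$$

**Theorem 6.1. (Minimax Separation in Hellinger Distance)** *For all sufficiently large $n$:*

*(i) The test that rejects when $W_n>2\sqrt{N/\alpha}$ detects every monotone pattern with $h^2\ge C(\log n)^{d/2}/n$.*

*(ii) No test detects every segregation pattern with $h^2\ge c(\log n)^{d/2}/n$. The same holds for association patterns.*

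See Appendix 4 for the proof. Geometric partitions for monotone densities are due to Birgé (1987), and were used in several dimensions by Acharya et al. (2015). The statistic $W_n$ is a regularized version of the chi-square statistics of Acharya et al. (2015) and Daskalakis et al. (2018). The latter proved the $\sqrt N/h^2$ bound for Hellinger testing on $N$ cells. The lower bound uses a sparse prior, as in Baraud (2002) and Wei et al. (2019).

## 7 Discussion

Against monotone patterns, neither PCD family dominates the other. Proportional-edge regions suit effects concentrated near the $\mathcal Y$ points, and central similarity regions suit effects concentrated along the faces of the Delaunay cells. In both cases a rate-optimal expansion parameter is the reciprocal of the scale that maximizes (5), truncated below at $\theta_0$. For the standard segregation model this scale shrinks with the exclusion distance. That is why Pitman efficiency, computed at a fixed parameter, has no finite maximizer.

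The results have some limits. We have not computed a numerical value of $\theta_0$ for the central similarity family. Apart from Theorem 4.2, we have not determined the sign of the change in arc probability below $\theta_0$. This does not affect Theorem 5.1, whose lower bound covers all $\theta\ge1$. In a non-regular simplex, a monotone function of Euclidean distance need not be a monotone pattern in our sense. For such densities we have only the general lower bounds and Remark 5.7. Finally, with several cells our results concern the pooled digraph, which differs from the cell-by-cell digraph of Ceyhan (2010).

# APPENDIX

## Appendix 1: Proof of Lemma 3.2

The indicator of $R(s)$ is decreasing, $g$ and $g^+$ are increasing, and $\int g^+=\delta$. So (i) follows from (P1).

By (P2) or (P3), the conditional mean of $-g$ given $t$ or $u$ is nonincreasing on $(0,1/2)$. The ratio $D(s)/p(s)$ is its average over $R(s)$, which proves (ii).

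The main step for (iii) is
$$D(1/2)\gtrsim\delta.\tag{7}$$
Let $V$ be uniform on $(0,1)$, and let $\varphi$ be nondecreasing and integrable. Then, almost surely,
$$\varphi(V)-\mathbf E\varphi=\int\bigl(\mathbf I(V>v)-(1-v)\bigr)\,d\varphi(v).$$
It follows that
$$\mathbf E|\varphi-\mathbf E\varphi|\le2\int v(1-v)\,d\varphi(v)=4\,\mathbf{Cov}(V,\varphi).\tag{8}$$
Suppose $\psi$ is bounded, nondecreasing and not almost surely constant. The function $v\mapsto\mathbf{Cov}(\psi,\mathbf I(V>v))$ is concave, vanishes at $0$ and $1$, and is not identically zero. It is therefore at least a positive multiple of $v(1-v)$. The same representation of $\varphi$ now gives
$$\mathbf{Cov}(\psi,\varphi)\ge c(\psi)\,\mathbf{Cov}(V,\varphi).\tag{9}$$

Take $\psi=1-\mathbf I_{R(1/2)}$, and put $\psi_j=\mathbf E[\psi\mid V_j]$ and $g_j=\mathbf E[g\mid V_j]$. On the open cube, $u$ and $t$ are continuous and strictly increasing in every $V_j$. Both take the value $1/2$ there; for $u$ this uses $d/k>1/2$. Hence no $\psi_j$ is almost surely constant. Harris' inequality conditional on $V_j$, followed by (9), gives
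$$D(1/2)=\mathbf{Cov}(\psi,g)\ge\mathbf{Cov}(\psi_j,g_j)\gtrsim\mathbf{Cov}(V_j,g)\qquad\text{for every }j.$$
Let $\mathbf E_j$ denote integration over $V_j$ alone. Telescoping and (8) give
$$2\delta=\mathbf E|g|\le\sum_j\mathbf E|g-\mathbf E_jg|\le4\sum_j\mathbf{Cov}(V_j,g).$$
An inequality of this last type underlies the tests of Rubinfeld and Servedio (2009) and Adamaszek et al. (2010). Together, the two displays prove (7).

By (ii) and (7), $D(s)\gtrsim\delta\,p(s)$ for $s\le1/2$. Then (i) gives
$$D(s)\le e(s)=D(s)+2\int_{R(s)}g^+\lesssim D(s).$$
If $ks\le1/2$, then $e(ks)\lesssim D(ks)\lesssim D(s)$ by (ii). Otherwise $e(ks)\le2\delta\lesssim D(s)$. $\blacksquare$

## Appendix 2: The Arc Probability of Central Similarity PCDs

Throughout this appendix $F=CS$. The function $p$ is concave, so Lemma 3.2(ii) gives
$$D(ys)\ge y\,D(s),\qquad 0<y\le1,\quad 0<s\le1/2.\tag{10}$$

**The degree functions.** The function $L$ in (1) is symmetric and concave, so $G=1-L^d$ is decreasing. The set of arcs is
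$$\mathcal A=\{(x,z)\in\Delta^2:x_i-z_i\le\tau x_j\text{ for all }i,j\}.$$
It is convex and invariant under simultaneous permutations of $x$ and $z$. By the Brunn–Minkowski inequality, its section volume $1-G^*(z)$ is symmetric and quasi-concave. So $G^*$ is also decreasing.

Put $L_0=\min(\tau t,1)/k$. We claim that $L^d-L_0^d$ is increasing. Take $S(x)\le S(x')$ and follow the segment between these two vectors. Along it, $t$ is nondecreasing. On the part where $\tau t\ge1$, $L_0$ is constant and $L$ is nondecreasing. On the part where $\tau t\le1$, we have $x_{(1)}\ge1/k\ge\tau x_{(k)}=L_0$, so
$$L-L_0=\min_j\sum_{i\ne j}\min(x_i,\tau x_{(k)}).$$
The right side is nonnegative, symmetric and concave, hence increasing. Since $(a+b)^d-a^d$ is nondecreasing in both $a\ge0$ and $b\ge0$, the claim follows.

By (P1) and the claim, for every $\tau>0$,
$$-\int gG=\int gL^d\ge\int gL_0^d=k^{-d}\int_0^1d\,y^{d-1}D(y/\tau)\,dy.\tag{11}$$
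For $\tau\ge2$, this is at least $cD(1/\tau)$ by (10).

**Proof of (4).** We distinguish three cases.

*Case 1: $\delta\le\delta_0$, where $\delta_0$ is a small constant.* Expanding $f=1+\sigma g$ gives
$$\sigma\,(q(1)-q(f))=-\int gG-\int gG^*-\sigma\iint K(x,z)g(x)g(z).$$
The first term is at least $cD(1/\tau)$, and the second is nonnegative. By (3) and Lemma 3.2(iii), the third has absolute value at most $\delta\,e(k/\tau)\le C\delta D(1/\tau)$. So (4) holds for all $\tau\ge2$ if $\delta_0=\delta_0(d)$ is small enough.

*Case 2: $\tau D(1/\tau)\ge8d^2k^2$.* Put $G_f(x)=\int K(x,z)f(z)\,dz$. If $t(x)<1/(2d\tau)$, then
$$x_{(1)}-\tau x_{(k)}\ge1/d-2\tau x_{(k)}>1/k.$$
By symmetry, any given coordinate of a point drawn from $f$ is at most $1/k$ with probability at least $1/k$. Hence $G_f(x)\ge1/k$ for such $x$.

Both $G$ and $G_f$ vanish outside $R(k/\tau)$, and $|G-G_f|\le\delta$. Lemma 3.2(i) and (10) now give
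$$\sigma\,(q(1)-q(f))=\sigma\int(G-G_f)-\int gG_f\ge\frac1kD\Bigl(\frac1{2d\tau}\Bigr)-2\delta\,p(k/\tau)\ge\frac{D(1/\tau)}{2dk}-\frac{2dk}\tau.$$
In the present case this is at least $D(1/\tau)/(4dk)$.

*Case 3: $\delta>\delta_0$ and $\tau D(1/\tau)<8d^2k^2$.* It suffices to show that $\sigma(q(1)-q(f))\gtrsim1/\tau$ for $\tau$ large.

Put $s=k/\tau<1/2$. In the notation of (P2), let $f_s(w)=f((1-s)w+s\,b_k)$. By (10), $D(s)\le kD(1/\tau)\lesssim1/\tau$. By (7), $D(1/2)\gtrsim\delta_0$. So for $\tau$ large, the average of $-g$ over $\{s<t\le1/2\}$ is at least a constant $\eta=\eta(d)\in(0,1)$. Since $-g$ is nonincreasing in $t$ along each ray,
$$\sigma\,\bigl(1-\mathbf E f_s(w)\bigr)\ge\eta.\tag{12}$$

Let $\gamma(w,z)=\max_i(w_i-z_i)$ and $\Gamma(w)=\int\gamma(w,z)\,dz$. We have $K(x,z)=1$ exactly when $\max_i(x_i-z_i)>t/s$, and this maximum differs from $\gamma(w,z)$ by at most $t$. For fixed $w$ and $z$, the set of $t$ with $K=1$ therefore contains $[0,s\gamma/(1+s))$ and is contained in $[0,s\gamma/(1-s))$. Its null probability is $d\,s\,\gamma(w,z)(1+O(s))$, uniformly in $w$ and $z$. In particular,
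$$q(1)=d\,s\,(1+O(s))\,\mathbf E\Gamma(w)\asymp1/\tau.$$

Suppose $f$ is a segregation pattern. We use three inequalities.

1. If $K(x,z)=1$, then $t<s$, and so $f(x)\le f_s(w)$.
2. The symmetrization of $\gamma(w,\cdot)$ is convex, hence decreasing. So (P1) gives $\int\gamma(w,z)f(z)\,dz\le\Gamma(w)$.
3. The function $\Gamma$ is symmetric and convex, hence decreasing, while $f_s$ is increasing. So (P2) gives $\mathbf E[f_s\Gamma]\le\mathbf Ef_s\,\mathbf E\Gamma$.

With (12), these yield $q(f)\le(1+O(s))(1-\eta)\,q(1)$. Under association all three inequalities are reversed, and $q(f)\ge(1-O(s))(1+\eta)\,q(1)$. In both cases
$$\sigma\,(q(1)-q(f))\ge(\eta-O(s))\,q(1)\gtrsim1/\tau$$
once $\tau$ exceeds a constant depending only on $d$. $\blacksquare$

**Proof of Theorem 4.2:** Let $\Phi(z)=\int\mathbf I((x,z)\in\mathcal A)f(x)\,dx$. We show that $\Phi$ is Schur-concave by a two-coordinate argument like that of Marshall and Olkin (1974).

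The function $\Phi$ is symmetric. Fix all but the first two coordinates of $x$ and of $z$, and put $\xi=x_1-x_2$ and $\zeta=z_1-z_2$. As a function of $\xi$, the density $f$ is a nonnegative mixture of indicators of centered intervals. For each such interval, the pairs $(\xi,\zeta)$ that give an arc and have $\xi$ in the interval form a centrally symmetric convex set. Its section length is even and quasi-concave in $\zeta$, hence nonincreasing in $|\zeta|$. Integrating over the mixture and the other coordinates of $x$ shows that $\Phi$ is nonincreasing in $|\zeta|$. So $\Phi$ is Schur-concave.

By (P1),
$$\mu_\tau(f)=\int f\Phi\ge\int\Phi=\int fL^d=\mu_\tau(1)+\int gL^d.$$
The last integral is at least $c(d,\tau)\,\delta$, by (11) and Lemma 3.2. $\blacksquare$

## Appendix 3: Proof of Lemma 5.2

It suffices to show that every subsequence has a further subsequence along which the conclusion holds. Each of (a), (b), (c) implies $n\delta^2\to0$. If $n$ is bounded, the total variation distance between the sample laws is at most $n\delta\to0$. So assume $n\to\infty$.

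Take independent maximal couplings $(X_i,X_i')$, with $X_i$ uniform and $X_i'$ of density $f$. On the event $X_i\ne X_i'$, which has probability $\delta$, the two points have subdensities $(1-f)^+$ and $(f-1)^+$. Let $M$ and $M'$ count the missing arcs in the two samples.

First suppose that $\theta$ is bounded away from zero. Put $R=R(k/\theta)$, $p=|R|$ and $e=e(k/\theta)$. By (3),
$$\mathbf E|M-M'|\le n^2(e+p\,\delta).\tag{13}$$
Each of the three conditions gives $ne^2/(p+e)\to0$. Thus $(ne)^2=o(np+ne)$, and so
$$ne=o\bigl(1+\sqrt{np}\bigr).\tag{14}$$

**Case 1: $np\to\infty$.** Let $\psi=G+G^*$. We first show that
$$\mathbf{Var}\,\psi(X_1)\ge c\,p,\tag{15}$$
where $c>0$ may depend on the lower bound for $\theta$.

By (1), $G\ge1/2$ on $R(1/(2\theta))$. Hence $\mathbf E\psi^2\gtrsim p$, while $\mathbf E\psi\le2p$. This proves (15) for large $\theta$. The kernel $K$ is continuous in $\theta$ as an element of $L^2(\Delta^2)$. So on compact parameter ranges it is enough to check that the variance is positive at each $\theta$.

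For central similarity, $G$ and $G^*$ are both decreasing, so $\mathbf{Var}\,\psi\ge\mathbf{Var}\,G>0$. For proportional-edge regions,
$$2-\psi(x)=\min(ru(x),1)^d+\frac1k\sum_jP\bigl(ru(X_1)\ge1-x_j\bigr).$$
This function is continuous. Put $b=P(ru(X_1)\ge1)$. The value at a vertex is $1/k+(d/k)b$, and the value at the centroid is at least $(d/k)^d+b$. The latter is larger, because $(d/k)^d>\exp(-1)>1/k$. This completes the proof of (15).

The Hoeffding decomposition is
$$M-\mathbf EM=(n-1)\sum_i\bigl(\psi(X_i)-\mathbf E\psi\bigr)+Q,\qquad \mathbf EQ^2\le2n^2p.$$
Since $\psi$ is bounded and $np\to\infty$, Lindeberg's theorem and (15) show that $(M-\mathbf EM)/\sqrt{n^3\mathbf{Var}\,\psi}$ is asymptotically standard normal. By (13) and (14), $\mathbf E|M-M'|=o(\sqrt{n^3p})$. So $M'$ has the same limit under the same standardization. The limit distribution is continuous, and the conclusion follows.

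**Case 2: $np$ is bounded.** Then $\theta\to\infty$, and $ne\to0$ by (14). With probability tending to one, the two samples have the same points in $R$.

Let $T=\sum_iG(X_i)$. Conditioning on the initial point of each missing arc gives
$$\mathbf E\Bigl|\frac M{n-1}-T\Bigr|\le\frac{np}{\sqrt{n-1}}\to0.$$
By (13), also $\mathbf E|M-M'|/(n-1)\to0$. If $T=0$ and the samples agree in $R$, then $M=M'=0$. Hence for every fixed $\eta\in(0,1)$,
$$\sup_a|P(M\le a)-P(M'\le a)|\le o(1)+\sup_bP(T>0,\ |T-b|\le\eta).$$
Take a union bound over the indices $i$ with $G(X_i)>0$, and condition on the other points. The last supremum is then at most
$$n\sup_bP\bigl(G(X_1)>0,\ |G(X_1)-b|\le\eta\bigr).\tag{16}$$

For proportional-edge regions, $G(X_1)$ is uniform on $(0,1)$ given that it is positive. So (16) is at most $2np\,\eta$.

For central similarity, along a ray in (P2),
$$1-L=\sum_i\bigl((1-t)w_i-(\tau-1)t/k\bigr)^+.$$
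While positive, this has slope at most $-(\tau-1)/k$ in $t$. Confining $G=1-L^d$ to an interval of length $2\eta$ confines $L$ to an interval of length at most $(2\eta)^{1/d}$. The density of $t$ is at most $d$, so (16) is at most $Cnp\,\eta^{1/d}$.

In both families, letting $\eta\to0$ gives the conclusion.

**Case 3: $F=CS$, $\tau\to0$ and $f\le\beta$.** This is the only case in which $\theta$ is not bounded away from zero. Now put $p=\tau^d$, and assume $\tau\le1/2$.

By (1), $|N_{CS}(x,\tau)|=p\,t(x)^d$. An arc from $x$ to $z$ forces $t(x)\le2t(z)$ and $\max_i|x_i-z_i|\le d\,\tau x_{(k)}$. So the set of points that catch $z$ has volume at most $Cp\,t(z)^d$. The coupling therefore gives
$$\mathbf E|M-M'|\le C\beta\,n^2p\,\delta=o(n^{3/2}p).\tag{17}$$
If $n^2p$ is bounded, then $P(M\ne M')\to0$ and we are done. Suppose that $n^2p\to\infty$.

Let $H(x,z)\in\{0,1,2\}$ be the number of arcs between $x$ and $z$, and put $\varphi(x)=\int H(x,z)\,dz$. Then $\varphi\le Cp\,t^d$ and $\mathbf E\varphi\asymp p$. Thus $\varphi\le\frac12\mathbf E\varphi$ on a set of fixed positive volume, so $\mathbf{Var}\,\varphi\gtrsim p^2$. Also $\mathbf{Var}\,H\gtrsim p$. Consequently
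$$s_n^2:=\mathbf{Var}\,M=\tbinom n2\mathbf{Var}\,H+n(n-1)(n-2)\,\mathbf{Var}\,\varphi\gtrsim n^2p+n^3p^2.$$

We use the central limit theorem of Jammalamadaka and Janson (1986). For iid observations and symmetric kernels $H_n$, the standardized sum $\sum_{i<j}H_n(X_i,X_j)$ is asymptotically standard normal if its standard deviation $s_n$ satisfies
$$\sup|H_n|=o(s_n)\qquad\text{and}\qquad n\sup_x\mathbf E|H_n(x,X_1)|=o(s_n).$$
Both conditions hold here, because $s_n\gtrsim n\sqrt p\to\infty$ and $p\to0$. So $(M-\mathbf EM)/s_n$ is asymptotically standard normal. By (17), so is $(M'-\mathbf EM)/s_n$. $\blacksquare$

## Appendix 4: Proof of Theorem 6.1

**Part (i).** Let $\bar f_B$ be the average of $f$ over the box $B$, and put $\bar h^2=\sum_B|B|(\bar f_B^{1/2}-1)^2$. We first show that
$$h^2\le(2^{d+1}+2)\,\bar h^2+6d/n.\tag{18}$$

Call a box *interior* if none of its sides is an end interval. An interior box $B$ has two diagonal neighbors $B^+$ and $B^-$, obtained by moving every side up or down by one interval. They satisfy $|B|\le2^d|B^\pm|$. By monotonicity, the values of $f$ on $B$ lie between $\bar f_{B^-}$ and $\bar f_{B^+}$. Hence on $B$,
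$$(\sqrt f-1)^2\le(\bar f_{B^-}^{1/2}-1)^2+(\bar f_{B^+}^{1/2}-1)^2.$$
So the interior boxes contribute at most $2^{d+1}\bar h^2$ to $h^2$. The other boxes have total volume at most $2d/n$. Each of them contributes at most
$$|B|(\bar f_B+1)\le|B|\bigl(2(\bar f_B^{1/2}-1)^2+3\bigr).$$
This proves (18).

Now put
$$a_B=n|B|,\qquad b_B=n\int_Bf,\qquad \kappa=N^{-1/2},\qquad \lambda_B=\frac{(b_B-a_B)^2}{a_B+\kappa},\qquad \Lambda=\sum_B\lambda_B.$$
The quantity $(\sqrt{b_B}-\sqrt{a_B})^2$ is at most $2\lambda_B$ if $a_B+b_B\ge\kappa$, and at most $\kappa$ otherwise. Therefore
$$n\bar h^2\le2\Lambda+\sqrt N.\tag{19}$$

We have $\mathbf E_fW_n=(1-1/n)\Lambda$. In the Hoeffding decomposition of $W_n$, the linear term is generated by $\sum_B\mathbf I_B(x)(b_B-a_B)/(n(a_B+\kappa))$. The degenerate kernel is an orthogonal projection of $\sum_B\mathbf I_B(x)\mathbf I_B(z)/(a_B+\kappa)$. Bounding variances by second moments gives
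$$\mathbf{Var}_fW_n\le\sum_B\frac{4b_B(b_B-a_B)^2+2b_B^2}{(a_B+\kappa)^2}.$$
Since $b_B/(a_B+\kappa)\le1+\sqrt{\lambda_B/\kappa}$, we obtain
$$\mathbf{Var}_fW_n\le4N+8\sqrt N\,\Lambda+4N^{1/4}\Lambda^{3/2}.$$

Under CSR, $\Lambda=0$, and Chebyshev's inequality shows that the size is at most $\alpha$. If $\Lambda\ge A\sqrt N$, then
$$\mathbf{Var}_fW_n/\Lambda^2\le4A^{-2}+8A^{-1}+4A^{-1/2}.$$
So the power is at least $1-\alpha$ when the constant $A$ is large. Since $\sqrt N\asymp(\log n)^{d/2}$, (18) and (19) give $\Lambda\ge A\sqrt N$ whenever $nh^2\ge C(\log n)^{d/2}$ with $C$ large.

**Part (ii).** Let $\mathcal J$ be the set of integer vectors $j$ with $1\le j_1<\dots<j_d\le(\log_2n)/(2d)$. Its cardinality $\nu$ satisfies $\nu\asymp(\log n)^d$. Write $\|j\|$ for the $\ell_1$ norm, and put
$$O_j=\{S_i\le2^{-j_i}\text{ for all }i\},\qquad\varphi_j=2^{\|j\|/2}\bigl(|O_j|-\mathbf I_{O_j}\bigr).$$
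Each $\varphi_j$ is increasing, has mean zero, and satisfies $|\varphi_j|\le n^{1/4}$.

The vector $S$ has density $d!$ on its range, and this range contains the box $\prod_i(2^{-j_i-1},2^{-j_i}]$. Hence $|O_j|\asymp2^{-\|j\|}$. Also $|O_j|\le2^{-d}$. Using (P1) for the sign, the inner products $\Sigma_{jl}=\int\varphi_j\varphi_l$ satisfy
$$\Sigma_{jj}\ge c,\qquad0\le\Sigma_{jl}\le d!\,2^{-\|j-l\|/2}.$$
In particular, the row sums of $\Sigma$ are at most a constant $C_0$.

Let the $\xi_j$ be independent Bernoulli variables with mean $\nu^{-1/2}$. For a small constant $a>0$ and a fixed sign $\sigma$, put
$$f_\xi=1+\sigma\,a\,n^{-1/2}\sum_j\xi_j\varphi_j.$$
For large $n$ we have $|f_\xi-1|\le1/2$. So $f_\xi$ is a segregation pattern if $\sigma=1$ and an association pattern if $\sigma=-1$. Moreover,
$$h^2(f_\xi)\gtrsim\int(f_\xi-1)^2\gtrsim\frac{a^2}n\sum_j\xi_j.$$
With probability tending to one, $\sum_j\xi_j\ge\sqrt\nu/2$, and then $h^2(f_\xi)\gtrsim a^2(\log n)^{d/2}/n$.

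Let $\mathcal L$ be the likelihood ratio of the mixture of the sample laws over $\xi$, relative to CSR. With $\xi'$ an independent copy of $\xi$,
$$\mathbf E_1\mathcal L^2=\mathbf E\Bigl(1+\frac{a^2}n\,\xi^{\top}\Sigma\,\xi'\Bigr)^n\le\mathbf E\exp\bigl(a^2\xi^{\top}\Sigma\,\xi'\bigr).$$
Suppose $a^2C_0\le1/2$. Integrate over $\xi'$ and then over $\xi$, using $\exp(y)-1\le2y$ on $[0,1]$ both times. This gives
$$\mathbf E_1\mathcal L^2\le\mathbf E\exp\Bigl(2a^2C_0\,\nu^{-1/2}\sum_j\xi_j\Bigr)\le\exp(4a^2C_0).$$
For $a$ small enough, the total variation distance between the mixture and CSR is thus at most $1/2-\alpha$. Every level $\alpha$ test then has average power at most $1/2$. For large $n$, it therefore cannot have power at least $1-\alpha$ against every $f_\xi$ with $\sum_j\xi_j\ge\sqrt\nu/2$. $\blacksquare$
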